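# ON GAUSSIAN CURVATURE DENOISING: COLLAPSE OF THE REGULARIZER AND LOWER SEMICONTINUITY UNDER A TOTAL VARIATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian curvature regularizer is the determinant counterpart of the total scaled-gradient variation, and it is used for its apparent ability to keep edges, corners and contrast. We show that, in the continuum, it regularizes nothing. Every image in $\mathscr L^p$, $1\le p<\infty$, is a limit of smooth images whose regularization energy tends to zero, under free, periodic or Neumann boundary conditions. Similarly, every set of finite volume in $\mathbb R^3$ is a limit in volume of smooth balls, of unrestricted diameter, whose total absolute curvature tends to $4\pi$. We then prove that a total variation bound prevents this collapse for the total absolute curvature of graphs. If curvature and total variation stay bounded, the positive curvature is lower semicontinuous under $\mathscr L^1$ convergence, at every limit that is twice differentiable almost everywhere. Consequently, total absolute curvature plus any positive multiple of total variation is $\mathscr L^1$ lower semicontinuous on periodic $H^2$ images. No bound on the mean curvature or the Hessian is assumed. The last statement fails without periodicity.

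**Keywords.** Image denoising; Gaussian curvature; scaled gradient; relaxation; lower semicontinuity; total absolute curvature.

**AMS subject classifications.** 49J45; 53A05; 68U10; 94A08.

## 1. Introduction

A variational denoising method estimates a clean image from an observation $f$ on a rectangle $\Omega$ by minimizing the sum of a regularizer and a fidelity term. With the total variation (TV) as regularizer [13], edges survive, but contrast is reduced and corners are rounded. This has motivated regularizers built from the curvatures of the graph of the image.

Zhu and Chan [16] used the mean curvature. Brito-Loeza, Chen and Uc-Cetina [2] proposed the Gaussian curvature (GC) model

$$\inf_u\ \lambda\int_\Omega\frac{|\det\nabla^2u|}{(1+|\nabla u|^2)^2}\,\mathrm dx\mathrm dy+\frac12\int_\Omega|u-f|^2\,\mathrm dx\mathrm dy. \tag{1.1}$$

Integrating the absolute value of the Gaussian curvature $K$ against surface area gives instead the total absolute curvature

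$$\mathcal K(u)=\int_\Omega\frac{|\det\nabla^2u|}{(1+|\nabla u|^2)^{3/2}}\,\mathrm dx\mathrm dy. \tag{1.2}$$

Elsey and Esedoḡlu [6] proposed total absolute curvature as the analogue of TV for surfaces. Liu, Tai and Glowinski [10] used the regularizer

$$\mathcal J_\alpha(u)=\mathcal K(u)+\alpha\int_\Omega|\nabla u|\,\mathrm dx\mathrm dy. \tag{1.3}$$

Wu, Su and Zhang [15] organized several high-order models around the matrix $\mathrm H_\psi(u)=\nabla(\psi(|\nabla u|)\nabla u)$. Its Frobenius norm gives their total scaled-gradient variation (TSGV), and its trace gives models of mean curvature type. They showed that saturation of the scaled gradient, $s\psi(s)\to1$, makes the cost of an edge independent of its height. Our starting point is that the integrand in (1.1) is $|\det \mathrm H_\psi(u)|$. For the determinant, saturation has a far more drastic effect.

The edge and corner preservation theorems in [2, 14, 15, 16] compare the datum with prescribed families of smooth profiles. To learn what a model does among all competitors, one must study its lower semicontinuous envelope in the topology of the fidelity term. For a related one-dimensional model this was done in [5]. For surfaces, semicontinuity of positive curvature under uniform convergence belongs to the classical theory of bounded extrinsic curvature [12]. The theories in [1, 11] use energies that control the whole second fundamental form. Neither kind of control is available for (1.1)–(1.3), since $\mathscr L^p$ convergence allows arbitrarily many thin walls and folds.

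We prove the following results.

- For every scaling function whose scaled gradient is increasing and saturates, the $\mathscr L^p$ envelope of $\int|\det\mathrm H_\psi|$ is identically zero. The same is true of $\mathcal K$. This holds with free, periodic or Neumann boundary conditions, even if the range of intensities is constrained (Theorem 3.1). In particular, the infimum in (1.1) is zero for every datum.
- Every set of finite volume in $\mathbb R^3$ can be approximated in volume by smooth balls with total absolute curvature arbitrarily close to $4\pi$, when no bound is placed on their diameter (Theorem 3.2).
- Along sequences with bounded $\mathcal K$ and bounded TV, the positive part of the curvature is $\mathscr L^1$ lower semicontinuous at almost everywhere twice differentiable limits (Theorem 4.1). Hence, on periodic images, the envelope of $\mathcal J_\alpha$ equals $\mathcal J_\alpha$ on $H^2$ for every $\alpha>0$, although it vanishes for $\alpha=0$ (Theorem 4.2).

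Section 2 introduces the determinant models. Section 3 proves their collapse, and Section 4 proves the semicontinuity theorems. Section 5 concludes.

## 2. A determinant regularization framework: from the scaled gradient to Gaussian curvature

We take $\Omega=(0,1)^2$ and write $\mathbf x=(x,y)$. Other rectangles require only changes of notation. A periodic function is a function on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$.

Let $\psi$ be positive and $C^1$, with $(s\psi(s))'>0$ and $s\psi(s)\to1$ as $s\to\infty$, as in [15]. The differential of $\xi\mapsto\psi(|\xi|)\xi$ has eigenvalues $\psi(s)$ and $(s\psi(s))'$, where $s=|\xi|$. Therefore

$$\det\mathrm H_\psi(u)=w(|\nabla u|)\det\nabla^2u,\qquad w(s)=\psi(s)(s\psi(s))',$$

and $\int_0^\infty sw(s)\,\mathrm ds=\frac12$. More generally, we allow any weight satisfying the following condition.

- Assumption W: $w:[0,\infty)\to[0,\infty)$ is continuous and $\int_0^\infty sw(s)\,\mathrm ds<\infty$.

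For $p\in[1,\infty)$ and $\lambda>0$, we consider

$$\inf_u\ \lambda\mathcal G_w(u)+\frac1p\int_\Omega|u-f|^p,\qquad \mathcal G_w(u)=\int_\Omega w(|\nabla u|)\,|\det\nabla^2u|. \tag{2.1}$$

The $\mathscr L^p$ *envelope* of a regularizer $\mathcal R$ is

$$\overline{\mathcal R}(u)=\inf\Big\{\liminf_{k\to\infty}\mathcal R(u_k):\ u_k\text{ smooth},\ u_k\to u\text{ in }\mathscr L^p\Big\},$$

where the $u_k$ obey the boundary condition under consideration.

**Remark 2.1.** The choice $\psi(s)=(1+s^2)^{-1/2}$ gives $w(s)=(1+s^2)^{-2}$, which is the model (1.1). The weight $w_0(s)=(1+s^2)^{-3/2}$ also satisfies Assumption W, and $\mathcal G_{w_0}=\mathcal K$.

We write $\mathcal K(u;A)$ for the integral (1.2) over a set $A$, and $\mathcal K^+$ for the integral with $|\det\nabla^2u|$ replaced by $(\det\nabla^2u)^+$. Two standard facts will be used. First, for smooth $u$, the area formula gives

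$$\mathcal K(u;A)\ge\int_{\nabla u(A)}w_0(|\xi|)\,\mathrm d\xi. \tag{2.2}$$

Second, the form $w_0(|\xi|)\,\mathrm d\xi_1\wedge\mathrm d\xi_2$ is exact on $\mathbb R^2$. By Stokes' theorem,

$$\mathcal K(u)=2\mathcal K^+(u)\quad\text{for smooth periodic }u. \tag{2.3}$$

Both sides are continuous under strong $H^2$ convergence, so (2.3) holds on $H^2(\mathbb T^2)$.

## 3. Collapse of the model (2.1)

The mechanism is a difference in scaling. A nearly vertical sheet with a relief of amplitude $1/N$ displaces a volume of order $1/N$, but its total absolute curvature is of order $1/N^2$. Thus $N$ such sheets can encode an arbitrary shape at a cost of order $1/N$, provided that they are joined along straight folds.

### 3.1. The case of images

Fix $\varepsilon\in(0,\frac14)$ and let $J=[\frac\varepsilon2,1-\frac\varepsilon2]$. Choose smooth $1$-periodic functions $a,b$ with values in $[0,1]$ such that

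- $a=b$ on $[0,1]\setminus J$, and both are constant near $0$;
- $a'>0$ and $b'>0$ on $J$;
- $a\le\varepsilon$ and $b\ge1-\varepsilon$ on $[\varepsilon,1-\varepsilon]$.

For example, let both functions increase across $J$ from $\frac\varepsilon2$ to $1-\frac\varepsilon2$, with $b$ rising early and $a$ rising late, and let them descend together outside $J$.

Given a smooth $g:\overline\Omega\to[0,1]$ that is constant near $\partial\Omega$, define

$$U_N(x,y)=(1-g(x,y))\,a(Nx)+g(x,y)\,b(Nx),\qquad N\in\mathbb N. \tag{3.1}$$

**Lemma 3.1.** *The function $U_N$ is smooth and periodic, has zero normal derivative on $\partial\Omega$, takes values in $[0,1]$, and satisfies $\|U_N-g\|_p^p\le3\varepsilon$. There are $c,C>0$, independent of $N$, such that for large $N$, at every point either $\det\nabla^2U_N=0$ or*

$$|\nabla U_N|\ge cN\quad\text{and}\quad|\det\nabla^2U_N|\le CN^2. \tag{3.2}$$

*Proof.* The statements about boundary behavior and range follow directly from (3.1). We have $|U_N-g|\le\varepsilon$ when $Nx\in[\varepsilon,1-\varepsilon]+\mathbb Z$. On the remaining set, which has area $2\varepsilon$, we have $|U_N-g|\le1$. This gives the norm estimate.

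Where $Nx\notin J+\mathbb Z$, the function $U_N=a(Nx)$ depends on $x$ alone, so its Hessian is singular. Elsewhere,

$$\partial_xU_N=N\big((1-g)a'+gb'\big)+g_x(b-a)\ge cN.$$

Finally, $\partial_{xx}U_N=O(N^2)$, $\partial_{xy}U_N=O(N)$ and $\partial_{yy}U_N=O(1)$. ∎

**Theorem 3.1.** *Let $w$ satisfy Assumption W, let $p\in[1,\infty)$, and let $f\in\mathscr L^p(\Omega)$. There are smooth periodic functions $u_k$, with zero normal derivative on $\partial\Omega$, such that*

$$u_k\to f\ \text{ in }\mathscr L^p,\qquad\mathcal G_w(u_k)\to0,$$

*and the Gaussian curvatures of their graphs tend to zero uniformly. If $f$ takes values in a compact interval, the $u_k$ can be chosen with values in that interval.*

*Thus $\overline{\mathcal G_w}\equiv0$, and the infimum in (2.1) is zero, under free, periodic or Neumann boundary conditions.*

*Proof.* By density it suffices to treat $f=m+Lg$, where $L>0$ and $g$ is as in (3.1). For $\theta\in[1-\varepsilon,1]$, put $u_{N,\theta}=m+\theta LU_N$. This function has values in $[m,m+L]$, and

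$$\|u_{N,\theta}-f\|_p\le L\big(\varepsilon+(3\varepsilon)^{1/p}\big).$$

By (3.2), the Gaussian curvature of its graph is $O(N^{-2})$ uniformly.

Let $\Omega_N$ be the set where (3.2) holds. Fubini's theorem and the substitution $s=\theta L|\nabla U_N|$ give

$$\int_{1-\varepsilon}^1\mathcal G_w(u_{N,\theta})\,\mathrm d\theta\le CN^2\int_{\Omega_N}\int_{1-\varepsilon}^1w(\theta L|\nabla U_N|)\,\mathrm d\theta\,\mathrm d\mathbf x\le C\int_{cLN/2}^\infty sw(s)\,\mathrm ds.$$

The right-hand side tends to zero as $N\to\infty$. Hence $\mathcal G_w(u_{N,\theta_N})\to0$ for suitable $\theta_N$. A diagonal argument with $\varepsilon\to0$ completes the proof. ∎

It follows that the relaxed GC model returns every datum unchanged, noise included, for every $\lambda$. The unrelaxed model has a minimizer only when $f$ is itself admissible and $\mathcal G_w(f)=0$.

**Remark 3.1.** The theorem concerns the continuum model, and does not say that a scheme on a fixed grid has no smoothing effect. The construction also does not apply to the TSGV or mean curvature regularizers. Indeed, for periodic $u$,

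$$\int_\Omega\psi(|\nabla u|)|\nabla u|^2=-\int_\Omega u\operatorname{tr}\mathrm H_\psi(u),$$

so both of those regularizers tend to infinity along (3.1).

### 3.2. The case of closed surfaces

By the Chern–Lashof theorem [4], a smooth closed surface in $\mathbb R^3$ has $\int|K|\,\mathrm dA\ge4\pi$, with equality only for convex surfaces. We show that near equality, by itself, places no restriction on the enclosed set up to a small error in volume. The next lemma lets us close up the sheets.

**Lemma 3.2.** *Let $\mathbf c(\ell,t)$, $0\le t\le1$, be a smooth isotopy of closed plane curves, with unit normal $(\cos\phi,\sin\phi)$ and normal velocity $\upsilon$. For $\Lambda>0$, the surface $(\mathbf c(\ell,t),\Lambda t)$ satisfies*

$$\int|K|\,\mathrm dA\le\frac1\Lambda\iint|\phi_\ell\upsilon_t-\phi_t\upsilon_\ell|\,\mathrm d\ell\,\mathrm dt.$$

*Proof.* The surface normal is parallel to $(\cos\phi,\sin\phi,\zeta)$, where $\zeta=-\upsilon/\Lambda$. In these coordinates the area element of the unit sphere is $(1+\zeta^2)^{-3/2}\mathrm d\phi\,\mathrm d\zeta$. The left-hand side is the area of the Gauss image, counted with multiplicity. ∎

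**Theorem 3.2.** *For every measurable $D\subset\mathbb R^3$ of finite volume, there are bounded domains $E_k$, each bounded by a smoothly embedded sphere, such that*

$$|E_k\triangle D|\to0,\qquad\int_{\partial E_k}|K|\,\mathrm dA\to4\pi.$$

*Proof.* By approximation and scale invariance, we may assume that $D\subset(0,1)^3$. Fix $\varepsilon>0$ and choose $g\in C_c^\infty((0,1)^3;[0,1])$ with $\|g-\chi_D\|_1<\varepsilon$. The constants $C$ below depend only on $g$.

*The middle part.* Let $x_j=(j-\frac12)/N$ for $1\le j\le N$, and let $0<\delta<\frac14$. Form a planar comb $Q$ from the teeth $\{|x-x_j|<\delta/(2N),\ -1\le y<2\}$ and the spine $(0,1)\times(-1-\delta,-1)$, and round its corners. Then $Q$ is a smooth Jordan domain in a fixed disk, $|Q|\le C\delta$, and $\partial Q$ has total absolute curvature at most $CN$.

In the cylinder $Q\times[0,1]$, widen the $j$th tooth to

$$|x-x_j|<\frac{\theta_j(y,z)}{2N},\qquad\theta_j=\delta+(1-2\delta)g(x_j,y,z).$$

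The teeth remain disjoint. Each of the $2N$ modified faces is a graph over the $(y,z)$ plane with Hessian $O(1/N)$, and the rest of the lateral boundary is cylindrical. The lateral boundary therefore has total absolute curvature at most $C/N$.

For fixed $(y,z)$, the $j$th tooth fills the fraction $\theta_j$ of an interval of length $1/N$. On that interval, the mean absolute difference between its indicator and $\theta_j$ is $2\theta_j(1-\theta_j)$. Since $g(1-g)\le|g-\chi_D|$, the middle part differs from $D$ by a volume of at most $3\varepsilon+C\delta+C/N$.

*The tapers.* At both ends, attach a piece of height $\Lambda$ with cross-sections $\rho(t)Q$, $0\le t\le1$. Here $\rho$ decreases from $1$ to some $\rho_0>0$, is constant near $0$ and $1$, and satisfies $\int|\rho''|\le C$. In Lemma 3.2 we then have $\phi_t=0$ and $|\upsilon_t|\le C|\rho''|$. The tapers thus have total absolute curvature at most $CN/\Lambda$ and volume at most $C\Lambda\delta$, uniformly in $\rho_0$.

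*The caps.* Take a smooth isotopy from $\partial Q$ to a circle, stationary near both ends. By Lemma 3.2, a sufficiently stretched trace of this isotopy has total absolute curvature less than $\varepsilon$. Close it with a smooth convex cap, which contributes $2\pi$. Scale this piece by $\rho_0$ and attach a copy to each taper. Scaling leaves the curvature integral unchanged, and the enclosed volume tends to zero with $\rho_0$.

The resulting surface is a smoothly embedded sphere. Choose $N$ large, then $\Lambda$ large, then $\delta$ small, and finally $\rho_0$ small. The volume error is then at most $4\varepsilon$, and the total absolute curvature lies between $4\pi$ and $4\pi+3\varepsilon$. ∎

## 4. Lower semicontinuity under a total variation bound

The total variation of (3.1) tends to infinity. We now show that this is necessary for any loss of $\mathcal K$ at a periodic $H^2$ limit.

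Positive curvature counts the local extrema of $u-\xi\cdot\mathbf x$ as $\xi$ varies. Under $\mathscr L^1$ convergence, a local maximum can be destroyed by a thin ascending wall. At distance $r$, such a wall needs a height of only $r^2$, so TV alone does not exclude it. We will show that small curvature forces the foot of a wall to be nearly a straight line in $\mathbb R^3$. A TV bound forces some foot to lie on the limiting graph, and near an elliptic point these two properties are incompatible.

### 4.1. Almost monotonicity along chords

Let $S$ be a closed rectangle with sides parallel to the axes, and let $v$ be smooth near $S$. Let $\Sigma$ be a finite set of regular values of $v_x$, called *levels*. Assume that the corresponding level sets meet $\partial S$ transversally and away from its corners.

A *curve* $\gamma$ of level $\sigma_\gamma\in\Sigma$ is a component of $\{v_x=\sigma_\gamma\}\cap S$. There are finitely many curves. They are disjoint, and each is a loop or an arc with ends on $\partial S$, so each cuts $S$ into two parts. The components of their complement, called *regions*, are therefore the vertices of a tree whose edges are the curves. The *label* of a region is the component of $\mathbb R\setminus\Sigma$ that contains the values of $v_x$ there.

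Let $I$ be a horizontal chord joining the vertical sides of $S$. Assume that it is transversal to the curves and that its endpoints lie on none of them. We identify points of $I$ with their abscissae. Let

$$R_0,\gamma_1,R_1,\dots,\gamma_m,R_m$$

be the path in the tree from the region of the left endpoint to that of the right endpoint. The $\gamma_i$ are the *separating curves*. They are exactly the curves that meet $I$ an odd number of times.

The *marker* of $\gamma_i$ is the leftmost point of $\gamma_i\cap I$. The markers occur in the order of their indices and cut $I$ into $m+1$ *pieces*. We assign to these pieces the labels of $R_0,\dots,R_m$. Finally, set

$$\omega(I)=\sum_\gamma\operatorname*{osc}_{\gamma\cap I}\,(v-\sigma_\gamma x),$$

where the sum runs over all curves that meet $I$.

On a piece, $v_x$ need not stay in the assigned label. Nevertheless, the increments of $v$ behave almost as if it did.

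**Lemma 4.1.** *Let $\sigma\in\Sigma$ and let $t<t'$ be points of $I$. If all pieces meeting $(t,t')$ have labels above $\sigma$, then*

$$v(t')-v(t)\ge\sigma(t'-t)-\omega(I).$$

*If they all have labels below $\sigma$, then $v(t')-v(t)\le\sigma(t'-t)+\omega(I)$.*

*Proof.* Put $g=v-\sigma x$. Let $Z$ be the union of the convex hulls of the sets $g(\gamma\cap I)$, over all curves of level $\sigma$. Then $|Z|\le\omega(I)$, and $Z$ contains all critical values of $g|_I$.

We claim that $g$ takes values only in $Z$ between any two points $t_0<t_2$ of $I$ that lie on the same curve $\gamma$ of level $\sigma$. Suppose that it takes a value $c\notin Z$ there. By symmetry, assume that $g(t_0)<c$. Let $t_1\in(t_0,t_2)$ be the first point where $g=c$. Then $g'(t_1)>0$, so $t_1$ lies in a component $R$ of $\{v_x>\sigma\}\cap S$.

Let $\beta$ be the curve through which the chord first enters $R$ at or after $t_0$. We have $g<c$ at this entry, and hence on all of $\beta\cap I$. Either $\beta=\gamma$, or $\beta$ separates $R$ from $\gamma$. In both cases the chord must meet $\beta$ in $(t_1,t_2]$.

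However, $g$ increases while the chord is in $R$. After leaving $R$ through a curve, the chord can return to $\overline R$ only through that same curve, and $g-c$ has a single sign on its intersection with $I$. By induction, $g>c$ at every meeting with a boundary curve of $R$ after $t_1$. This contradiction proves the claim.

Now take a point of $I$ at which $g\notin Z$. By the claim, each curve of level $\sigma$ meets $I$ only to its left or only to its right. The number of zeros of $g'$ to its left therefore has the same parity as the number of markers of level $\sigma$ to its left. Consequently, $g'>0$ at this point if its label is above $\sigma$, and $g'<0$ if its label is below $\sigma$.

In the first case of the lemma, $g$ cannot cross any value outside $Z$ downward on $(t,t')$. Thus $g(t)-g(t')\le|Z|$. The second case is symmetric. ∎

### 4.2. Exclusion of thin walls near an elliptic point

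Let $B_r$ be the disk of radius $r$ centered at the origin. Fix the constants

$$\tau=10^{-6},\qquad h=10^{-5},\qquad M=10^3.$$

The following lemma turns closeness in measure into uniform closeness on a closed contour.

**Lemma 4.2.** *Let $q$ be a positive or negative definite quadratic form on $\mathbb R^2$. There are $c_0,C_0>0$, depending only on $q$, with the following property. Suppose that $0<\varepsilon\le c_0$, $0<\eta\le c_0\varepsilon$, and $v\in C^\infty(\overline{B_3})$ satisfies*

$$\int_{B_3}(|v|+|\nabla v|)\le\tau,\qquad\mathcal K(v;B_3)\le\eta,\qquad\big|B_3\cap\{|v-\varepsilon q|>\eta\}\big|\le\eta. \tag{4.1}$$

*Then there is a parallelogram $P$, with $B_{h/5}\subset P\subset B_1$, such that $|v-\varepsilon q|\le C_0\eta$ on $\partial P$.*

*Proof.* All constants, including those in $O(\cdot)$, depend only on $q$. We take $c_0$ sufficiently small throughout.

**Step 1: a uniform bound, and the choice of directions and levels.** For some $R\in(2,3)$ we have $\int_{\partial B_R}(|v|+|\nabla v|)\le\tau$, and so $|v|\le\tau$ on $\partial B_R$. If $|v|>2\tau$ somewhere in $B_R$, then $v-\xi\cdot\mathbf x$ has an interior extremum for every $|\xi|<\tau/6$. By (2.2), this contradicts $\mathcal K(v;B_3)\le\eta$. Hence

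$$|v|\le2\tau\quad\text{on }B_2. \tag{4.2}$$

For a unit vector $e$, use orthonormal coordinates $(x,y)$ with the $x$ axis along $e$. For a regular value $\sigma$ of $v_x$, set

$$V(e,\sigma)=\int_{\{v_x=\sigma\}\cap B_2}|\mathrm d\arctan v_y|.$$

The coarea formula gives

$$\int_{\mathbb S^1}\int_{-4}^4V(e,\sigma)\,\mathrm d\sigma\,\mathrm de=\int_{B_2}|\det\nabla^2v|\int_{\mathbb S^1}\frac{\chi_{\{|\nabla v\cdot e|<4\}}}{1+(\nabla v\cdot e^\perp)^2}\,\mathrm de\,\mathrm d\mathbf x\le C\eta. \tag{4.3}$$

To justify the inequality, note that for $|\nabla v|\ge8$ the contributing directions have measure at most $C/|\nabla v|$, and the denominator is at least $|\nabla v|^2/2$. The inner integral is therefore at most $Cw_0(|\nabla v|)$ everywhere.

Choose, independently and uniformly, directions $e_1,e_2,e_3$ within angle $1/100$ of the angles $0,\pi/3,2\pi/3$, and numbers $s_1,s_2,s_3\in(1,2)$. Put $\Sigma_i=\{\pm s_i,\pm2s_i\}$. With positive probability, the following hold:

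(a) each $\sigma\in\Sigma_i$ is a regular value of $\nabla v\cdot e_i$, and $V(e_i,\sigma)\le C\eta$;

(b) for $i\ne j$, the sets $\{\nabla v\cdot e_i\in\Sigma_i\}$ and $\{\nabla v\cdot e_j\in\Sigma_j\}$ are disjoint in $B_2$.

Indeed, (a) has probability at least $\frac12$, by Sard's theorem, (4.3) and Markov's inequality. If (b) fails, then the intersection point of two lines $\{\xi\cdot e_i=\sigma\}$ and $\{\xi\cdot e_j=\sigma'\}$, with $\sigma\in\Sigma_i$ and $\sigma'\in\Sigma_j$, belongs to $\nabla v(B_2)$. Each of these finitely many random points has a bounded density supported in a fixed disk. By (2.2), the probability of failure is $O(\eta)$. We fix a choice satisfying (a) and (b).

**Step 2: each curve lies near a plane.** For each of the three directions, choose in its coordinates a rectangle $S=[x_-,x_+]\times[y_-,y_+]\subset B_2$, with $\pm x_\pm,\pm y_\pm\in(1,\frac54)$. By the theorems of Fubini and Sard, we may require the transversality assumed in Section 4.1, together with

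$$\int_{y_-}^{y_+}|v_y(x_\pm,y)|\,\mathrm dy\le5\tau. \tag{4.4}$$

For a curve $\gamma$ of level $\sigma$, put $g=v-\sigma x$ and $V_\gamma=\int_\gamma|\mathrm d\arctan v_y|$. By (a), $\sum_\gamma V_\gamma\le C\eta$. Define

$$\Pi=(y,g),\qquad n=\frac{(-v_y,1)}{\sqrt{1+v_y^2}}.$$

Along $\gamma$ we have $\mathrm dg=v_y\,\mathrm dy$, so $n\cdot\mathrm d\Pi=0$. Also $|\mathrm dn|=|\mathrm d\arctan v_y|$, and $\Pi$ is bounded by (4.2). Integrating the differential of $n\cdot(\Pi-\Pi(\mathbf x'))$ along $\gamma$ gives

$$|g(\mathbf x')-g(\mathbf x)-v_y(\mathbf x)(y'-y)|\le CV_\gamma\sqrt{1+v_y(\mathbf x)^2},\qquad\mathbf x,\mathbf x'\in\gamma. \tag{4.5}$$

Thus $\Pi(\gamma)$ lies in the intersection of a fixed disk with a strip of width $CV_\gamma$. This convex set has area at most $CV_\gamma$. Writing $I_y$ for the chord at height $y$, we obtain

$$\int_{-h}^h\omega(I_y)\,\mathrm dy\le C\eta. \tag{4.6}$$

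Call $\gamma$ *tame* if $|v_y|\le M$ at some point of $\gamma$, and *wild* otherwise. Call $S\cap\{|y|\le h\}$ the *band*. By (4.5), on a tame curve,

$$v-\sigma x=\ell_\gamma(y)+O(\eta),\qquad\ell_\gamma\text{ affine},\quad|\ell_\gamma'|\le M. \tag{4.7}$$

Since $|\sigma|>1$, the abscissae of any two of its points in the band differ by at most

$$4\tau+2hM+O(\eta)\le\tfrac1{20}. \tag{4.8}$$

On a wild curve, (4.5) shows that the ordinates differ by at most $11/M+O(\eta)$. A wild curve that meets the band is therefore contained in $\{|y|\le\frac1{50}\}$.

Call a direction *blocked* if a wild curve that meets the band joins the two vertical sides of $S$. Such curves for two different directions would cross, because they traverse two thin transversal strips through the origin. By (b), at most one direction is blocked. In Steps 3–5 we fix an unblocked direction and write its levels as $\pm s,\pm2s$.

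**Step 3: five good chords.** Suppose that a wild curve has both ends on one vertical side, at heights $y<y'$. By (4.5),

$$y'-y\le\frac1M\int_y^{y'}|v_y(x_\pm,t)|\,\mathrm dt+CV_\gamma.$$

On each side, these intervals $[y,y']$ are nested or disjoint, because the curves are disjoint. Summing over the maximal ones and using (4.4), we find that their union has measure at most $10\tau/M+C\eta<h/100$. If $|y|<h$ and $y$ lies outside this union, then no wild curve separates the endpoints of $I_y$.

Combine this with (4.1), (4.6), Sard's theorem and Chebyshev's inequality. Outside a set of heights of measure less than $h/10$, a chord $I$ in the band satisfies the assumptions of Section 4.1, all its separating curves are tame, and

$$\omega(I)\le C\eta,\qquad\int_I|v_x|\le C,\qquad\big|I\cap\{|v-\varepsilon q|>\eta\}\big|\le C\eta. \tag{4.9}$$

Choose five such chords $I^j$, $j=-2,\dots,2$, at heights $y_j$ with $|y_j-jh/3|<h/10$.

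**Step 4: ramps.** Consider one of these chords. By (4.9), every subinterval longer than $C\eta$ contains a point where $|v-\varepsilon q|\le\eta$.

Suppose that all labels on an interval lie above $s$, or that they all lie below $-s$. Then the interval has length $O(\eta)$. To see this, apply Lemma 4.1 to points $t<t'$ within $O(\eta)$ of its ends at which $|v-\varepsilon q|\le\eta$. It gives $s(t'-t)\le C\varepsilon(t'-t)+C\eta$.

A *ramp* is a pair of consecutive separating curves whose levels are $\{s,2s\}$ or $\{-s,-2s\}$, in either order. Its *position* is its right marker. The piece between its markers has label $(s,2s)$ or $(-2s,-s)$. By the preceding paragraph and Lemma 4.1,

$$\text{both }x\text{ and }v\text{ change by }O(\eta)\text{ between the two markers of a ramp.} \tag{4.10}$$

Suppose that an interval $(t,t')$ contains no position of a ramp. The labels of consecutive pieces are adjacent. Hence the labels on $(t,t')$ all lie above $s$, or all lie below $-s$, or all lie in $(-2s,2s)$. If $t'-t\ge C_1\eta$, for a suitable constant $C_1$, only the last case can occur. Lemma 4.1 then gives $|v(t_1)-v(t_2)|\le4|t_1-t_2|+C\eta$ on $[t,t']$. Together with (4.9), this proves:

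$$\begin{gathered}\text{if }t'-t\ge C_1\eta\text{ and }(t,t')\text{ contains no ramp position,}\\ \text{then }|v-\varepsilon q|\le C\eta\text{ on }[t,t'].\end{gathered} \tag{4.11}$$

We next compare the five chords. By (4.8), a tame curve that meets the band at a point with $|x|\le\frac9{10}$ avoids the vertical sides of the band. Whether such a curve separates, and the order of two such separating curves, are therefore independent of the chord.

Call a ramp *central* if its position is in $[-\frac34,\frac34]$ on one of the five chords. It is then a ramp on all five. Indeed, by (4.8) and (4.10), its two curves separate on every chord, with markers in $[-\frac9{10},\frac9{10}]$. A separating curve lying between them on another chord would be tame and would have its marker in that interval. It would then separate, and lie between them, on the original chord as well.

Let $a_j$ be the position of a central ramp on $I^j$. Apply (4.7) to its two curves and use (4.10). Since their levels differ by $s>1$, we can solve the two resulting relations for $x$ and $v$. We obtain affine functions $X$ and $Z$ such that

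$$a_j=X(y_j)+O(\eta),\qquad v(a_j,y_j)=Z(y_j)+O(\eta),\qquad j=-2,\dots,2. \tag{4.12}$$

**Step 5: there is no ramp near the center.** The function $y\mapsto Z(y)-\varepsilon q(X(y),y)$ is quadratic. Since $q$ is definite, its leading coefficient has absolute value at least $c\varepsilon$. Take its second divided difference at $y_{-1},y_0,y_1$, and use (4.12) and $\eta\le c_0\varepsilon$. We find a constant $c_1>0$ such that every central ramp satisfies

$$|(v-\varepsilon q)(a_j,y_j)|\ge c_1\varepsilon\quad\text{for some }j\in\{-1,0,1\}. \tag{4.13}$$

On each chord, consider the components of $\{|v-\varepsilon q|>\eta\}$ on which $|v-\varepsilon q|$ reaches $c_1\varepsilon$. By (4.9), each has length $O(\eta)$. Each also carries a variation of $v-\varepsilon q$ of at least $c_1\varepsilon/2$, so there are at most $C/\varepsilon$ of them.

Now take two central ramps, and let $d_j\ge0$ be the distance between their positions on $I^j$. Their order is the same on all five chords, so (4.12) gives $d_j=\ell(y_j)+O(\eta)$ with $\ell$ affine. For a suitable $C$, the affine function $\ell+C\eta$ is nonnegative at $y_{-2}$ and $y_2$. Its values at the three inner heights are therefore comparable, and

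$$d_i\le C(d_j+\eta),\qquad i,j\in\{-1,0,1\}. \tag{4.14}$$

By (4.13), every central ramp passes through one of the $O(1/\varepsilon)$ short intervals just described. By (4.14), two ramps through the same interval are $O(\eta)$ apart on $I^0$. Thus the positions of all central ramps on $I^0$ are covered by $O(1/\varepsilon)$ intervals of length $O(\eta)$.

Suppose that some ramp has its position on $I^0$ in $[-\frac14,\frac14]$. Fix $C_2>C(C_1+1)+C_1$, with $C$ as in (4.14). Starting from this ramp, move to the next ramp on the right as long as the position increases by at most $C_2\eta$. This process stops before reaching $\frac12$. Otherwise $[\frac14,\frac12]$ would be covered by intervals of total length $O(\eta/\varepsilon)$, which is impossible for small $c_0$.

Let $a_j$ be the positions of the ramp at which the process stops. For $j\in\{-1,0,1\}$, the interval $(a_j,a_j+C_1\eta)$ of $I^j$ contains no ramp position. Such a ramp would be central, and by (4.14) its position on $I^0$ would lie in $(a_0,a_0+C_2\eta)$. Hence (4.11) gives

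$$|(v-\varepsilon q)(a_j,y_j)|\le C\eta\quad\text{for all }j\in\{-1,0,1\}.$$

This contradicts (4.13).

Therefore no ramp has its position in $[-\frac14,\frac14]$ on $I^0$. By (4.8), none has its position in $[-\frac15,\frac15]$ on $I^{\pm1}$. Applying (4.11) once more, we conclude that

$$|v-\varepsilon q|\le C\eta\quad\text{on }[-\tfrac15,\tfrac15]\times\{y_{-1},y_1\}.$$

This holds for at least two of the three directions. Since $h/5<|y_{\pm1}|<h/2$, the four resulting segments enclose the required parallelogram. ∎

### 4.3. The semicontinuity theorems

We say that $u$ is *twice differentiable* at $\mathbf x_0$ if it has a second-order Taylor expansion there with remainder $o(|\mathbf x-\mathbf x_0|^2)$. If this holds almost everywhere, we define $\mathcal K^+(u)$ using the Taylor coefficients. This class includes piecewise $C^2$ images with edges. It also includes the continuous representative of every $H^2$ function in the plane, whose Taylor coefficients agree almost everywhere with its weak derivatives [3].

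**Theorem 4.1.** *Let $u_k\in C^\infty(\Omega)$ converge to $u$ in $\mathscr L^1(\Omega)$, and suppose that*

$$\sup_k\Big(\mathcal K(u_k)+\int_\Omega|\nabla u_k|\Big)<\infty.$$

*If $u$ is twice differentiable almost everywhere, then*

$$\mathcal K^+(u)\le\liminf_{k\to\infty}\mathcal K^+(u_k).$$

*Proof.* Define the measures

$$\mu_k=\mathcal K^+(u_k;\cdot),\qquad\nu_k=\mathcal K(u_k;\cdot)+|\nabla u_k|\,\mathrm d\mathbf x.$$

Pass to a subsequence that realizes the lower limit and along which $\mu_k\rightharpoonup\mu$ and $\nu_k\rightharpoonup\nu$ weakly-$*$. Let $\vartheta$ be the density of the absolutely continuous part of $\mu$. It suffices to prove that

$$\vartheta(\mathbf x_0)\ge w_0(|\nabla u(\mathbf x_0)|)\det\nabla^2u(\mathbf x_0) \tag{4.15}$$

at almost every point where the determinant is positive.

By the differentiation theorem for measures, we may assume that $\nu(\mathbf x_0+B_r)=O(r^2)$, and that the measures $r^{-2}\mu(\mathbf x_0+r\,\cdot)$ converge weakly-$*$ to $\vartheta(\mathbf x_0)\,\mathrm d\mathbf x$ as $r\to0$. Put

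$$\xi_0=\nabla u(\mathbf x_0),\qquad A=\nabla^2u(\mathbf x_0),\qquad q(\mathbf x)=\tfrac12A\mathbf x\cdot\mathbf x.$$

The form $q$ is definite.

Take $r_n\to0$. By a diagonal argument, choose $k_n$ so that

$$\|u_{k_n}-u\|_1\le r_n^7,\qquad\nu_{k_n}(\mathbf x_0+B_{3r_n})\le Cr_n^2,$$

and $r_n^{-2}\mu_{k_n}(\mathbf x_0+r_n\,\cdot)\rightharpoonup\vartheta(\mathbf x_0)\,\mathrm d\mathbf x$ on $B_3$. For a constant $\Lambda\ge1$, define

$$v_n(\mathbf x)=\frac{u_{k_n}(\mathbf x_0+r_n\mathbf x)-u(\mathbf x_0)-r_n\xi_0\cdot\mathbf x}{\Lambda r_n},\qquad\varepsilon_n=\frac{r_n}\Lambda.$$

We verify (4.1). We have $\int_{B_3}|v_n|\to0$ and $\int_{B_3}|\nabla v_n|\le C/\Lambda$, so the first condition holds for a sufficiently large fixed $\Lambda$. The weights $w_0(|\xi-\xi_0|/\Lambda)$ and $w_0(|\xi|)$ are comparable, so $\mathcal K(v_n;B_3)=O(r_n^2)$. The Taylor expansion and Chebyshev's inequality show that $|v_n-\varepsilon_nq|=o(r_n)$ uniformly outside a set of area at most $r_n^2$. Thus (4.1) holds with some $\eta_n=o(\varepsilon_n)$.

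Lemma 4.2 now provides parallelograms $P_n$ such that

$$\sup_{\partial P_n}|v_n/\varepsilon_n-q|\to0. \tag{4.16}$$

Along a subsequence, they converge to a closed parallelogram $P\supset B_{h/5}$. Let $P'$ be a compact subset of its interior. For $\mathbf z\in P'$, the function

$$q(\mathbf x)-A\mathbf z\cdot\mathbf x=q(\mathbf x-\mathbf z)-q(\mathbf z)$$

has a strict extremum at $\mathbf z$. For large $n$, the extreme value is separated from the values on $\partial P_n$ by a gap independent of $n$ and $\mathbf z$. By (4.1), there is a point within distance $\sqrt{\eta_n}$ of $\mathbf z$ at which $|v_n/\varepsilon_n-q|\le\eta_n/\varepsilon_n$.

Together with (4.16), this shows that for large $n$ and every $\mathbf z\in P'$, the function $v_n/\varepsilon_n-A\mathbf z\cdot\mathbf x$ has a local extremum in the interior of $P_n$. At the corresponding point of $\mathbf x_0+r_nP_n$,

$$\nabla u_{k_n}=\xi_0+r_nA\mathbf z,\qquad\det\nabla^2u_{k_n}\ge0.$$

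Apply (2.2) on the part of $\mathbf x_0+r_nP_n$ where the determinant is nonnegative. We obtain

$$r_n^{-2}\mu_{k_n}(\mathbf x_0+r_nP_n)\ge\det A\int_{P'}w_0(|\xi_0+r_nA\mathbf z|)\,\mathrm d\mathbf z.$$

In the limit, $\vartheta(\mathbf x_0)|P|\ge w_0(|\xi_0|)\det A\,|P'|$. Letting $P'$ exhaust the interior of $P$ proves (4.15). ∎

On periodic images, the positive curvature determines the total absolute curvature. This gives the following dichotomy for the model of [10].

**Theorem 4.2.** *Let $\overline{\mathcal J_\alpha}$ be the $\mathscr L^1$ envelope of (1.3) under periodic boundary conditions.*

1. *If $\alpha=0$, then $\overline{\mathcal J_\alpha}\equiv0$.*
2. *If $\alpha>0$, then $\overline{\mathcal J_\alpha}=\mathcal J_\alpha$ on $H^2(\mathbb T^2)$. In particular, $\mathcal J_\alpha$ is $\mathscr L^1$ lower semicontinuous on $H^2(\mathbb T^2)$.*
3. *If $\alpha,\lambda>0$, $p\in[1,\infty)$ and $f\in\mathscr L^p$, then $\lambda\overline{\mathcal J_\alpha}(u)+\frac1p\|u-f\|_p^p$ has a minimizer in $BV(\mathbb T^2)\cap\mathscr L^p$.*

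*Proof.* Statement 1 is part of Theorem 3.1.

Let $\alpha>0$ and $u\in H^2(\mathbb T^2)$. Mollification gives $\overline{\mathcal J_\alpha}(u)\le\mathcal J_\alpha(u)$. Conversely, let smooth periodic $u_k$ converge to $u$ in $\mathscr L^1$, with $\mathcal J_\alpha(u_k)$ bounded. By (2.3) and Theorem 4.1,

$$\mathcal K(u)=2\mathcal K^+(u)\le2\liminf_k\mathcal K^+(u_k)=\liminf_k\mathcal K(u_k).$$

Total variation is also lower semicontinuous, so $\mathcal J_\alpha(u)\le\overline{\mathcal J_\alpha}(u)$. Since an envelope is lower semicontinuous, statement 2 follows.

Finally, $\overline{\mathcal J_\alpha}$ dominates $\alpha$ times the total variation. Minimizing sequences in statement 3 are therefore bounded in $BV\cap\mathscr L^p$ and precompact in $\mathscr L^1$. Lower semicontinuity of the envelope and Fatou's lemma give a minimizer. ∎

**Remark 4.1.** Theorem 4.1 is false for the negative part of the curvature, and periodicity cannot be dropped from Theorem 4.2(2). To see this, take

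$$u=x(1+y),\qquad u_k=a_k(x)(1+y),$$

where $a_k:[0,1]\to[0,1]$ are smooth nondecreasing staircases with $a_k(x)\to x$ uniformly and $|\{a_k'\ne0\}|\to0$. Then $u_k\to u$ uniformly and $\int_\Omega|\nabla u_k|\le3$. Since $\det\nabla^2u_k=-(a_k')^2$,

$$\mathcal K(u_k)\le\int_0^1\frac{(a_k')^2}{(1+(a_k')^2)^{3/2}}\,\mathrm dx\le|\{a_k'\ne0\}|\to0,$$

whereas $\mathcal K(u)>0$. With free boundary conditions, $\mathcal J_\alpha$ is therefore not lower semicontinuous for $\alpha<\mathcal K(u)/3$. Here the limiting graph contains straight lines, which is exactly what definiteness excludes in (4.13).

**Remark 4.2.** Several ingredients above are classical. Detecting positive curvature by touching planes is the Alexandrov–Pogorelov argument [12]. The averaging (4.3) is a form of the integral geometry of apparent contours [9], and the localization follows the blow-up method of Fonseca and Müller [7]. The straightness in (4.12) is an approximate counterpart of the rulings of flat surfaces studied by Hartman and Nirenberg [8]. To our knowledge, the constructions in Section 3 and the exclusion of walls in Lemmas 4.1 and 4.2 are new.

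## 5. Conclusion

Saturation of the scaled gradient makes the cost of an edge independent of its contrast, but it also makes the relaxed determinant regularizer vanish. The continuum GC model therefore cannot distinguish an image from noise. Total absolute curvature with a volume fidelity degenerates in the same way for closed surfaces of unrestricted diameter. For periodic images, an arbitrarily small TV term restores the full value of the total absolute curvature on $H^2$, so the TV term in (1.3) is what allows the curvature term to survive relaxation.

Two questions remain open. Lemma 4.2 uses the surface-area weight $w_0$, and we have not proved its analogue for the faster-decaying weight in (1.1). We have also not computed the exact value of $\overline{\mathcal J_\alpha}$ at images with edges and corners.
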